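\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}

\title{Patterns with $O(n^{5/4}\log n)$ Vertices Suffice for the\\ Universality of the Graph Homomorphism Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Maehara and NT proved that linear combinations of homomorphism numbers of simple patterns approximate every continuous invariant or equivariant function of a weighted graph on $n$ vertices. Their model uses patterns of all sizes. We prove that it remains universal, for outputs of every order, when the patterns are assembled from pieces with $O(n^{5/4}\log n)$ vertices. The bound previously available, due to Lov\'asz, is $O(n^8)$, and about $n/2$ vertices are necessary. The main step separates weighted graphs by polynomials of degree $O(\sqrt n\log^2 n)$ in each variable. We also show that, if multigraphs are admitted, pieces with $2n^3$ arcs represent every invariant or equivariant polynomial exactly. This improves the $O(n^4)$ degree bound for generating the invariants of graphs.
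\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

We study the approximation of functions of weighted directed graphs. Fix $n\ge2$ and $0\le k\le n$. Let $\mathcal G_0=[-1,1]^{n\times n}$, and let $([n])_k$ be the set of $k$-tuples of distinct vertices. An \emph{input} is a pair $(W,\vec x)\in\mathcal G_0\times([n])_k$. A real function of inputs is \emph{equivariant} if renaming the vertices does not change its value. For $k=0$ it is called \emph{invariant}.

A \emph{pattern} is a directed graph without loops and with at most one arc between any two vertices. It has $k$ pairwise non-adjacent \emph{labels} $1,\dots,k$, and possibly no other vertex. For a pattern $F$ and a matrix $M$, put
\[
\hom_{\vec x}(F,M)=\sum_{\substack{\pi\colon V(F)\to[n]\\ \pi(i)=x_i\ (i\in[k])}}\ \prod_{v\in V(F)}M_{\pi(v)\pi(v)}\prod_{(u,v)\in E(F)}M_{\pi(u)\pi(v)} .
\]
The Graph Homomorphism Model of Maehara and NT~\cite{MN} is the linear span of the functions $\hom_{\vec x}(F,W+2I)$ over simple graphs $F$. Their main theorems state that it is \emph{universal}, that is, uniformly dense in the continuous invariant or equivariant functions.

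A homomorphism number factors over the connected pieces of its pattern. These pieces are therefore the features that the model has to compute, which leads to the following question.

\begin{problem}
How large must the connected pieces of the patterns be for the model to be universal?
\end{problem}

Maehara and NT point to~\cite[Theorem~5.33]{LovBook}, which gives $O(n^8)$ vertices for undirected graphs, and warn that this route may be loose. For unweighted inputs, $n$ vertices suffice. The difficulty with real weights is that distinguishing them may require high powers of an entry, whereas a simple pattern has no parallel arcs.

\subsection{Contribution}

Let $\mathcal A_{k,s}$ be the span of the functions $\hom_{\vec x}(F,W+2I)$ over those patterns $F$ in which, after deleting the labels, every connected component has at most $s$ vertices. Logarithms are to base two, and all implicit constants are absolute.

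\begin{theorem}\label{thm:main}
There is $s=O(n^{5/4}\log n)$ such that $\mathcal A_{0,s}$ is dense in the continuous invariant functions and, for every $k\le n$, $\mathcal A_{k,s}$ is dense in the continuous equivariant functions.
\end{theorem}

A continuous injection of a compact space into $\R^r$ is an embedding. Hence Tietze's extension theorem gives the following.

\begin{corollary}
Every continuous invariant function on $\mathcal G_0$ is a continuous function of the numbers $\hom(F,W+2I)$, where $F$ ranges over the connected patterns with $O(n^{5/4}\log n)$ vertices. \qed
\end{corollary}

The core of the proof is a statement about polynomials. The \emph{cost} of a polynomial is the largest exponent with which a single variable occurs in it. For a matrix $M$ and a permutation $\sigma$, write $M^\sigma_{uv}=M_{\sigma(u)\sigma(v)}$.

\begin{theorem}\label{thm:cost}
Let $q\le n$, and let $\Gamma_0$ be the group of permutations of $[q]$ that preserve each class of a partition $\cP_0$. Let $M,M'\in\R^{q\times q}$ lie in different $\Gamma_0$-orbits. Then some polynomial of cost $O(\sqrt n\log^2n)$ vanishes identically on exactly one of the two orbits.
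\end{theorem}

To deduce Theorem~\ref{thm:main}, we force a pattern to contain $J$ copies of every vertex of the input. This makes room for about $J^2$ arcs between any two vertices, so $J=O(n^{1/4}\log n)$ is enough.

Our last result replaces approximation by exact representation. Here $F$ may have loops, parallel arcs and adjacent labels, and $\hom^\circ$ denotes the homomorphism number without the product over $V(F)$.

\begin{theorem}\label{thm:exact}
Every equivariant polynomial function of $W$ is a linear combination of products $\hom^\circ_{\vec x}(F_0,W)\prod_{i\ge1}\hom^\circ(F_i,W)$ in which each multigraph $F_i$, $i\ge0$, has at most $2n^3$ arcs. In particular, the algebra of invariant polynomials is generated in degree at most $2n^3$.
\end{theorem}

\subsection{Related Work}

\paragraph{Homomorphism models.} Lov\'asz~\cite{LovRank} showed that labeled homomorphism numbers determine twin-free weighted graphs. Cai and Govorov~\cite{CG} gave a constructive proof that covers directed graphs. The $O(n^8)$ bound above is the best published bound on the size of simple patterns that we know. Recent work restricts other parameters of the patterns for unweighted inputs, such as treewidth, through the Weisfeiler--Leman dimension~\cite{SS}, and maximum degree~\cite{Mae}. Universality across input sizes is studied in~\cite{YLD}.

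\paragraph{Polynomial invariants.} The invariants of weighted graphs are generated in degree $O(n^4)$~\cite{Gob,Thi}. Hordan, Derksen, Petrache and Dym~\cite{HDPD} recently proved that degree $O(n^3)$ suffices for the weaker task of separating symmetric matrices. They also proved that separation requires degree at least $(n^2/4-1)/2$ for $n\ge3$. A pattern with $s$ vertices gives a polynomial of degree at most $s(s+1)/2$. Hence $\mathcal A_{0,s}$ can be dense only if $s\ge n/2-1$.

\section{Proofs}

We use two published theorems.

\begin{theorem}[Stone--Weierstrass]\label{thm:sw}
An algebra of continuous real functions on a compact Hausdorff space is uniformly dense if it contains the constants and separates points. \qed
\end{theorem}

\begin{theorem}[{Mar\'oti~\cite[Theorem~1.1]{Mar}}]\label{thm:maroti}
A primitive permutation group $G$ of degree $b\ge2$ satisfies one of the following.
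\begin{itemize}
\item $A_m^r\le G\le S_m\wr S_r$, in the product action on $j$-subsets, with $b=\binom mj^r$.
\item $G$ is one of the Mathieu groups $M_{11},M_{12},M_{23},M_{24}$.
\item $|G|\le b^{1+\log b}$. \qed
\end{itemize}
\end{theorem}

\subsection{Interpolation at Small Cost}

The \emph{content} of a vector on a set of coordinates is the multiset of its entries there. A finite set $Y\subseteq\R^E$ is \emph{balanced} if all its vectors have the same content on $E$.

To \emph{cut} $Y$ by a polynomial is to keep the points at which the polynomial is nonzero. Successive cuts amount to one cut by the product, so their costs add. For polynomials in disjoint sets of variables, only the largest cost counts.

The basic cut fixes the places where given values occur.

\begin{lemma}[Pinning]\label{lem:pin}
Let $z_1,\dots,z_r$ be polynomials of cost one in disjoint sets of variables, and suppose that the multiset of their values is constant on $Y$. Let $y^*\in Y$, and let $C\subset\R$ be finite. At cost $|C|$, we can cut $Y$ down to the points $y$ such that
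\[
\{j:z_j(y)=c\}=\{j:z_j(y^*)=c\}\qquad\text{for all }c\in C.
\]
\end{lemma}
\begin{proof}
The polynomial $\prod_{c\in C}\prod_{j:\,z_j(y^*)\ne c}(z_j-c)$ is nonzero at $y$ exactly when each left-hand set is contained in the corresponding right-hand set. The two sets have the same size.
\end{proof}

We call this \emph{pinning} the values $C$. Unless stated otherwise, the $z_j$ are coordinates.

\begin{lemma}\label{lem:cells}
Let $Y\subseteq\R^E$ be balanced, and let $E$ be partitioned into cells. Suppose that the list of contents on the cells takes at most $2^R$ values on $Y$. Then every function of this list agrees on $Y$ with a polynomial of cost at most $2R$.
\end{lemma}
\begin{proof}
We may assume that $Y$ is closed under permutations within the cells. Let $Z$ be any nonempty set of lists that occur. If $|Z|>1$, there is a value $c$ whose vector of multiplicities in the cells is not constant on $Z$. Keep the lists that have a least frequent such vector; at most half of them remain. After at most $R$ repetitions, a single list $\tau$ remains.

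Pin the values used, with $y^*$ a point whose list is $\tau$. Square the resulting polynomial and sum it over all permutations within the cells. The sum has cost at most $2R$ and depends only on the list. It is positive at $\tau$ and zero on $Z\setminus\{\tau\}$.

Apply this first to the set of all lists, then to that set without the list found, and so on. The polynomials obtained form a triangular system with nonzero diagonal, so they span all functions of the list.
\end{proof}

Next, we apply this lemma along the block systems of a group.

\begin{lemma}\label{lem:sort}
Let $|E|\le n^2$, and let $p\ge\max\{2,\log n\}$ be an integer. Let $\Gamma\le\operatorname{Sym}(E)$ be a group whose order has no prime factor larger than $p$. Suppose that $Y\subseteq\R^E$ is balanced and meets at most $2^R$ orbits of $\Gamma$. Then $Y$ can be cut down to any prescribed point $y^*\in Y$ at cost $O((R+p\log n)\log n)$.
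\end{lemma}
\begin{proof}
First, a primitive group of degree $b\le n^2$ whose order has no prime factor above $p$ has order $b^{O(p)}$. This is clear in the last two cases of Theorem~\ref{thm:maroti}. In the first case, Bertrand's postulate gives $m<2p$. Also $m^r\le b$, so the order is at most $m^{mr}r^r\le b^{2p+\log b}$.

We build a tree of subsets of $E$, each carrying a subgroup of $\Gamma$. The children of the root $E$ are the orbits of $\Gamma$, and each carries $\Gamma$. Suppose that a non-root node $Q$ with $|Q|>1$ carries a group $H$ that is transitive on $Q$. Choose a system of $b\ge2$ blocks of $Q$ that $H$ permutes primitively, and let $K\le H$ be the kernel of this action. The children of $Q$ are the $K$-orbits in $Q$, and each carries $K$.

Each child has size at most $|Q|/b$, and $[H:K]\le b^{O(p)}$. Thus the tree has depth $O(\log n)$, and every group in it has index $n^{O(p)}$ in $\Gamma$.

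We cut $Y$ level by level, so that the content on each node becomes that of $y^*$. When this holds for $Q$, the restrictions of the surviving points to $Q$ are balanced. Their list of contents on the children of $Q$ is invariant under the group carried by those children. It therefore takes at most $2^Rn^{O(p)}$ values, and Lemma~\ref{lem:cells} fixes it at cost $O(R+p\log n)$, using only variables in $Q$. The nodes of one level are disjoint, and the leaves are singletons.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost} (Bounded Exponents)}

Let $Y_0$ be the union of the two orbits. It suffices to cut $Y_0$ down to a nonempty subset of one orbit. If $M$ and $M'$ have different contents, then $\prod_{u,v}(t-y_{uv})$ takes different values on the two orbits for a suitable $t$, and we subtract one of these values. So assume that $Y_0$ is balanced. Put $\ell=\lceil\sqrt n\rceil$ and $L=3\ell$.

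\paragraph{Step 1: anchors.}
The \emph{lines} of $v\in[q]$ are its row $u\mapsto M_{vu}$ and its column $u\mapsto M_{uv}$. The \emph{defect} of a line on $P\subseteq[q]$ is $|P|$ minus the largest multiplicity of a value of the line on $P$. It does not increase when $P$ shrinks.

Start with $\cP=\cP_0$ and $A=\emptyset$. Suppose that a line of some $v\notin A$ has defect larger than $L$ on a class $P$. Then there is a set $C_v$ of at most $\ell$ values such that the line lies in $C_v$ on at least $\ell$ elements of $P$, and outside $C_v$ on at least $\ell$ elements. Indeed, if some value occurs at least $\ell$ times, take that value. Otherwise add values one at a time until they cover at least $\ell$ elements; they then cover fewer than $2\ell$. Split $P$ into these two parts, add $v$ to $A$, and repeat.

Each repetition increases the number of classes of size at least $\ell$, so the process stops with $|A|\le\sqrt n$. We call the elements of $A$ \emph{anchors} and remove them from their classes. Now $\cP$ partitions $U=[q]\setminus A$, and
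\begin{equation}\label{eq:defect}
\text{every line of every $v\in U$ has defect at most $L$ on every class of $\cP$.}
\end{equation}

For each $y\in Y_0$, fix a representation $y=N^\sigma$ with $N\in\{M,M'\}$ and $\sigma\in\Gamma_0$. Call $(N,\sigma|_A)$ the \emph{key} of $y$. There are at most $2^R$ keys, where $R=1+\sqrt n\log n$.

The key determines the contents of the rows of the anchors. Apply Lemma~\ref{lem:cells}, with these rows and their complement as cells, to make these contents equal to those of $M$. Do the same for the columns. Then, for each $v\in A$, pin $C_v$ within the line that was used for $v$, with $y^*=M$. The total cost is $O(R+\ell)$.

For a surviving $y=N^\sigma$, the set $S$ on which that line lies in $C_v$ is the same as for $M$. The set $\sigma(S)$ can be read off from the corresponding line of $\sigma(v)$ in $N$. The classes of $\cP$ arise from those of $\cP_0$ by splitting along such sets and deleting $A$. Hence the key determines $\sigma(P)$ for every $P\in\cP$.

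\paragraph{Step 2: majority values.}
Take as cells the blocks $P\times Q$, where $P$ and $Q$ are classes of $\cP$ or singletons of $A$. Their contents are determined by the key, so Lemma~\ref{lem:cells} makes them equal to those of $M$ at cost $2R$. In particular, the surviving points agree with $M$ on $A\times A$.

Call a set \emph{large} if it has more than $2L$ elements. Let $v\in U$, and let $Q\in\cP$ be large. By~\eqref{eq:defect}, the row of $v$ takes one value $r(v,Q)$ on all but at most $L$ elements of $Q$. Define $c(v,Q)$ in the same way for the column of $v$.

On each $P\in\cP$, the function $r(\cdot,Q)$ takes at most $2L+2$ values. To see this, choose one row for each value. Each chosen row shows its value in more than half of the columns in $Q$, so some column shows more than half of the values. By~\eqref{eq:defect}, that column has at most $L+1$ distinct values on $P$. The same bound holds for $c(\cdot,Q)$.

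In each block $P\times Q$ with $P,Q\in\cP$, pin the values $r(v,Q)$ for $v\in P$ if $Q$ is large, and the values $c(u,P)$ for $u\in Q$ if $P$ is large. Again take $y^*=M$. This costs $O(L)$. Let $Y_1$ be the surviving set. All its points have the same majority values $r$ and $c$, and have them in the same places.

\paragraph{Step 3: the remaining symmetry.}
Refine $\cP$ to $\cP'$ according to the lists $(r(v,Q),c(v,Q))_{Q\text{ large}}$. For $u,v\in U$ and $y\in Y_1$, say that $v$ is \emph{regular towards} $u$ if the $\cP'$-class of $u$ is large and
\[
y_{vu}=r(v,Q),\qquad y_{uv}=c(v,Q),
\]
where $Q$ is the $\cP$-class of $u$. This does not depend on $y$. Let $\Sigma$ be the graph on $U$ that joins two distinct vertices when neither is regular towards the other. Let $\Gamma\le\Gamma_0$ consist of the permutations that fix $A$ pointwise, preserve each class of $\cP'$, and preserve $\Sigma$.

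\begin{lemma}\label{lem:sigma}
\begin{enumerate}
\item[(a)] Every vertex has at most $2L$ neighbors in each class of $\cP'$.
\item[(b)] For distinct non-adjacent $u,v\in U$ and $y\in Y_1$, the entry $y_{uv}$ depends only on the $\cP'$-classes of $u$ and $v$.
\item[(c)] $Y_1$ meets at most $2^R$ orbits of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is trivial for a class that is not large, and follows from~\eqref{eq:defect} for a large one.

(b) Let $u\in P'\subseteq P$ and $v\in Q'\subseteq Q$, with $P',Q'\in\cP'$ and $P,Q\in\cP$. Either $Q'$ is large and $y_{uv}=r(u,Q)$, or $P'$ is large and $y_{uv}=c(v,P)$. Each of these two values depends only on $(P',Q')$. If both classes are large, each value fills more than half of $P'\times Q'$, so they coincide.

(c) Let $y=N^\sigma$ and $y'=N^{\sigma'}$ in $Y_1$ have the same key. Then $y'=y^\pi$ with $\pi=\sigma^{-1}\sigma'$. This permutation fixes $A$ pointwise and, by Step~1, preserves each class of $\cP$. Since $y$ and $y'$ have the same majority values, $\pi$ preserves each class of $\cP'$. It therefore preserves regularity, so $\pi\in\Gamma$.
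\end{proof}

For a connected component $K$ of $\Sigma$, put $E_K=(K\cup A)^2\setminus A^2$. These sets of coordinates are disjoint. The \emph{content of $K$} in $y$ is the content of $y$ on $E_K$. The \emph{shape of $K$} in $y$ is the isomorphism class of the graph $\Sigma[K]$, colored by $\cP'$ and equipped with the entries of $y$ on $E_K$. Here isomorphisms are extended by the identity on $A$. The shape determines the content.

The multiset of shapes is constant on $\Gamma$-orbits, so it takes at most $2^R$ values on $Y_1$. Conversely, two points of $Y_1$ with the same multiset of shapes lie in one $\Gamma$-orbit. Indeed, the isomorphisms between their components combine to an element of $\Gamma$, and by Lemma~\ref{lem:sigma}(b) it also matches the entries between different components. It remains to make the multiset of shapes constant.

\paragraph{Step 4: the components.}
We first make the multiset of contents of the components constant; call it the \emph{profile}. Suppose that two different profiles survive. At most $2n$ contents have different multiplicities in them. By the halving argument of Lemma~\ref{lem:cells}, there is a set $C$ of at most $\log(2n)$ values whose multiplicities distinguish one of these contents from all the others. Hence the two profiles still differ after the values outside $C$ are erased from every content.

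Group all surviving profiles according to the result of this erasure. Choose a smallest group, and pin $C$ in the whole matrix, with $y^*$ a point whose profile is in that group. At most half of the profiles survive. After at most $R$ repetitions, of total cost $O(R\log n)$, we have a nonempty set $Y_2$ with a single profile.

Now consider the multisets of shapes on $Y_2$. If there are at least two, then for some content $h$ they do not all have the same submultiset of shapes with content $h$. Keep those with a least frequent such submultiset, and repeat. We obtain a set $\mathcal H$ of at most $R$ contents and a point $y^*\in Y_2$ with the following property. If $y\in Y_2$ agrees with $y^*$ in the multiset of shapes whose content lies in $\mathcal H$, then it agrees with $y^*$ in the whole multiset of shapes.

Put $z_K=\prod_{e\in E_K}(t-y_e)$, where $t$ is chosen so that the finitely many contents that occur give distinct values. The multiset of values of the $z_K$ is constant on $Y_2$. Apply Lemma~\ref{lem:pin} to these polynomials, the point $y^*$, and the values corresponding to $\mathcal H$. At cost $R$, each content in $\mathcal H$ now occurs on exactly the same components as in $y^*$.

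Let $K$ be one of these components, and let $w\in K$. The restrictions of the surviving points to $E_K$ are balanced, and they meet at most $n2^R$ orbits of the stabilizer $\Gamma_w$. The group that $\Gamma_w$ induces on $K$ has no element of prime order larger than $2L$. Indeed, by Lemma~\ref{lem:sigma}(a), such an element would fix all neighbors of each of its fixed points, and hence all of $K$. Lemma~\ref{lem:sort} therefore forces $y=y^*$ on $E_K$ at cost $O((R+L\log n)\log n)$. Since the sets $E_K$ are disjoint, this cost covers all these components together.

The point $y^*$ survives, and every survivor has its multiset of shapes. So the survivors lie in one $\Gamma_0$-orbit. The total cost is $O((R+L\log n)\log n)=O(\sqrt n\log^2n)$. This proves Theorem~\ref{thm:cost}.

\subsection{Proof of Theorem~\ref{thm:main} (Invariant and Equivariant Cases)}\label{sec:main}

First, we reduce density to separation. Put
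\[
\rho(W,\vec x)=\prod_{i\le k}(W_{x_ix_i}+2)\ge1,\qquad h_F(W,\vec x)=\hom_{\vec x}(F,W+2I)/\rho(W,\vec x).
\]
Gluing two patterns along their labels gives a pattern and multiplies the functions $h_F$. Thus $\rho^{-1}\mathcal A_{k,s}$ is an algebra containing the constants, on the compact Hausdorff space $(\mathcal G_0\times([n])_k)/S_n$. If it separates points, then by Theorem~\ref{thm:sw} it approximates $f/\rho$ for every continuous $f$, and so $\mathcal A_{k,s}$ approximates $f$. It therefore suffices to separate non-isomorphic inputs by some $h_F$ with $O(n^{5/4}\log n)$ vertices.

Two vertices are \emph{twins} if they have equal rows and equal columns in $W+2I$. Call the twin classes \emph{types}, and number them $1,\dots,q$. Let $N$ be the induced $q\times q$ matrix, $m_u$ the size of type $u$, and $\xi_i$ the type of $x_i$. These data determine the input up to isomorphism. With $\alpha_u=m_uN_{uu}>0$, we have
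\begin{equation}\label{eq:types}
h_F=\sum_{\substack{\psi\colon V(F)\to[q]\\ \psi(i)=\xi_i\ (i\in[k])}}\ \prod_{v\text{ unlabeled}}\alpha_{\psi(v)}\prod_{(u,v)\in E(F)}N_{\psi(u)\psi(v)} .
\end{equation}

Next, we construct a determinant that tests whether $q$ vertices have distinct types.

\begin{lemma}\label{lem:det}
There are $r<q$ lines $g_1,\dots,g_r$ of $N$, possibly repeated, and polynomials $f_1,\dots,f_q$ of cost at most one, such that $\det[f_a(g_1(u),\dots,g_r(u))]_{a,u\in[q]}\ne0$.
\end{lemma}
\begin{proof}
Start with the space $V$ of constant functions on $[q]$. The lines separate the types, so they generate the algebra $\R^q$. Hence, as long as $V\ne\R^q$, some line $g$ satisfies $gV\not\subseteq V$. Replace $V$ by $V+gV$. After fewer than $q$ steps, the polynomials of cost at most one in the chosen lines give all of $\R^q$.
\end{proof}

These tests turn polynomials into combinations of simple patterns.

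\begin{lemma}\label{lem:copy}
Fix an input with $q$ types, an even integer $J\ge2$, and an integer $d\ge0$. Let $S\subseteq[k]$, and choose $u_i\in[q]$ for $i\in S$, using each element at most twice. Let $P(y,a)$ be a polynomial in the variables $y_{uv}$ and $a_u$, for $u,v\in[q]$. Suppose that it has degree at most $\binom J2$ in each $y_{uv}$, degree at most $d$ in each $a_u$, and total degree at most $2n$ in $a$.

Then there is a linear combination $g$ of functions $h_F$, each with $O(nJ+n(1+d/J)\log n)$ vertices, that vanishes on inputs with fewer than $q$ types and satisfies
\begin{equation}\label{eq:copy}
g=\omega\sum_{\substack{\sigma\in S_q\\ \sigma(u_i)=\xi_i\ (i\in S)}}P(N^\sigma,\alpha\circ\sigma)
\end{equation}
on inputs with $q$ types. Here $\omega\ge0$ depends on the input and is positive for the fixed input.
\end{lemma}
\begin{proof}
The factor $\omega$ will not depend on $P$, so we may assume that $P$ is a monomial. Take a grid of vertices $(u,j)\in[q]\times[J]$, and call $u$ the \emph{position} and $j$ the \emph{layer}. For each factor $y_{uv}$ of $P$, draw an arc from a vertex at position $u$ to a different vertex at position $v$. By the degree bound, this can be done without using any unordered pair twice.

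For each factor $a_u$, add an \emph{extra vertex} at position $u$. Each label $i\in S$ is also an extra vertex, at position $u_i$. The other labels stay isolated. Distribute the extra vertices over $\lceil(d+2)/J\rceil$ rounds. Within a round, assign each extra vertex to its own grid vertex at the same position.

A \emph{transversal} is a list $(b_1,\dots,b_q)$ with $b_u$ at position $u$. A \emph{test} consists of $J$ disjoint transversals and $r$ new vertices $w_1,\dots,w_r$. It contributes to the summand of~\eqref{eq:types} the product, over its transversals, of
\[
\det[f_a(t_{u1},\dots,t_{ur})]_{a,u\in[q]} .
\]
Here the $f_a$ come from Lemma~\ref{lem:det} for the fixed input. We set $t_{uj}=N_{\psi(w_j)\psi(b_u)}$ if $g_j$ is a row, and $t_{uj}=N_{\psi(b_u)\psi(w_j)}$ if $g_j$ is a column. In the expansion of this product, each pair $\{b_u,w_j\}$ occurs at most once per monomial. Adding tests thus yields a linear combination of patterns.

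Let $\mathcal B$ be a family of $O(\log n)$ subsets of $[q]$ that contains $\emptyset$ and satisfies $\bigcap_{B\ni u}B=\{u\}$ for every $u$. The sets defined by one binary digit, together with $\emptyset$ and $[q]$, will do. For every $B\in\mathcal B$, we add the following tests, each obtained by modifying the $J$ layers.
\begin{itemize}
\item Pair the layers as $(1,2),(3,4),\dots$, and exchange the vertices of paired layers at the positions in $B$. Make a second test in the same way from the pairing $(2,3),\dots,(J,1)$.
\item For each round, replace the grid vertices at positions in $B$ by the extra vertices assigned to them in that round, where these exist.
\end{itemize}
The number of vertices is as claimed.

Consider a map $\psi$ for which no determinant vanishes. It is injective on every transversal, so the input has at least $q$ types. Suppose that it has exactly $q$. The tests with $B=\emptyset$ show that layer $j$ is mapped by a permutation $\sigma_j$. The exchanges give $\sigma_j(B)=\sigma_{j+1}(B)$ for all $B\in\mathcal B$, so all the $\sigma_j$ equal one permutation $\sigma$. The replacements show that an extra vertex at position $u$ is mapped into $\sigma(B)$ whenever $u\in B$, and hence to $\sigma(u)$. In particular, $\sigma(u_i)=\xi_i$ for $i\in S$.

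For such a map, every transversal has the types $\sigma(1),\dots,\sigma(q)$. Each determinant in a test therefore equals $\operatorname{sgn}(\sigma)D(\vec w)$, where $\vec w\in[q]^r$ lists the types of the new vertices and $D$ does not depend on $\sigma$. Since $J$ is even, summing over $\vec w$ gives the same factor
\[
\eta=\sum_{\vec w\in[q]^r}\alpha_{w_1}\cdots\alpha_{w_r}D(\vec w)^J\ge0
\]
for every test and every $\sigma$. By Lemma~\ref{lem:det}, $\eta>0$ for the fixed input. The grid vertices contribute $\prod_u\alpha_u^J$. The arcs of the grid and the extra vertices contribute $P(N^\sigma,\alpha\circ\sigma)$. This proves~\eqref{eq:copy} with $\omega=\eta^T\prod_u\alpha_u^J$, where $T$ is the number of tests.
\end{proof}

Finally, we verify separation. We use Lemma~\ref{lem:copy} with $d=\Theta(\sqrt n)$ and $J=\Theta(n^{1/4}\log n)$, with sufficiently large constants. The patterns then have $O(n^{5/4}\log n)$ vertices. Suppose that two inputs have the same $h_F$ for all patterns of this size. We mark the data of the second input by primes.

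Taking $P=1$ and $S=\emptyset$, and fixing the input with more types, shows that $q=q'$. Either input may now be the fixed one. Consequently:
\begin{quote}
$(*)$ If $P$ is a square within the degree bounds, then the sum in~\eqref{eq:copy} is positive for one input if and only if it is positive for the other.
\end{quote}
Take $P=1$, $S=\{i,j\}$ and $u_i=u_j$. Then $(*)$ shows that $\xi_i=\xi_j$ if and only if $\xi'_i=\xi'_j$. Renumber the types so that $\xi'=\xi$. From now on, let $S$ contain one label of each labeled type, and let $u_i=\xi_i$.

Let $C$ be the set of sizes of the types in the two inputs. The sizes in each input sum to $n$, so $|C|\le2\sqrt{2n}$. Put
\[
P_0=\prod_{u\in[q]}\ \prod_{c\in C,\ c<m_u}(a_u-c\,y_{uu}).
\]
This polynomial has cost at most $|C|$ and total degree at most $n$. At $(N'^\sigma,\alpha'\circ\sigma)$, its factors are $N'_{\sigma(u)\sigma(u)}(m'_{\sigma(u)}-c)$. So it is nonzero there exactly when $m'_{\sigma(u)}\ge m_u$ for all $u$. As both sides sum to $n$, this means $m'\circ\sigma=m$. The same description holds for the first input. By $(*)$ for $P_0^2$, we can renumber the types of the second input so that $m'=m$, keeping $\xi'=\xi$.

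Let $\Gamma_0$ be the group of permutations of $[q]$ that preserve $m$ and fix every $\xi_i$. Suppose that $N$ and $N'$ lie in different $\Gamma_0$-orbits, and let $P_1$ be the polynomial from Theorem~\ref{thm:cost}. Then $(P_0P_1)^2$ satisfies the degree bounds, since $\binom J2=\Theta(\sqrt n\log^2n)$. Only $\sigma\in\Gamma_0$ contribute to its sum in~\eqref{eq:copy}, so this sum is positive for exactly one input. This contradicts $(*)$. Hence the two inputs are isomorphic, and Theorem~\ref{thm:main} follows.

\subsection{Proof of Theorem~\ref{thm:exact} (Exact Representation)}

Let $\mathcal I$ be the ideal of $\R[y_{uv}:u,v\in[n]]$ generated by the homogeneous invariants of positive degree.

\begin{lemma}\label{lem:ideal}
Every monomial of degree at least $2n^3$ lies in $\mathcal I$.
\end{lemma}
\begin{proof}
Suppose that pairs $e_t,f_t\in[n]^2$ are chosen so that every $\sigma\in S_n$ satisfies $\sigma(e_t)=f_t$ for some $t$. Then
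\[
\sum_{\sigma\in S_n}\prod_t\bigl(y_{f_t}-y_{\sigma(e_t)}\bigr)=0 .
\]
In the expansion, every term other than $n!\prod_ty_{f_t}$ has an invariant factor $\sum_\sigma\prod_{t\in T}y_{\sigma(e_t)}$ with $T\neq\emptyset$. So $\prod_ty_{f_t}\in\mathcal I$. We find a divisor of this form.

The monomial has degree at least $2n^2$ in some row $u$. If $y_{uu}^n$ divides it, take $e_a=(a,a)$ and $f_a=(u,u)$ for $a\in[n]$. Otherwise the off-diagonal exponents $d_v$ of this row have sum at least $2(n-1)^2$, so $\sum_{v\ne u}\lfloor d_v/(n-1)\rfloor\ge n$. The monomial is then divisible by $\prod_{a\in[n]}y_{uv_a}^{n-1}$ for some $v_1,\dots,v_n\ne u$, not necessarily distinct. Take $e_{ab}=(a,b)$ and $f_{ab}=(u,v_a)$ for $a\ne b$. A permutation $\sigma$ is covered by $a=\sigma^{-1}(u)$ and $b=\sigma^{-1}(v_a)$.
\end{proof}

By Lemma~\ref{lem:ideal}, the ideal $\mathcal I$ is generated in degree at most $2n^3$, and hence by invariants of such degree. Averaging over $S_n$ and induction on the degree show that these invariants generate all invariants. The lemma and induction also show that every polynomial is a sum of invariants multiplied by monomials of degree less than $2n^3$.

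An equivariant polynomial is determined by its value at $\vec x=(1,\dots,k)$, which is invariant under the stabilizer $H$ of this tuple. Write this value as such a sum and average over $H$. The $H$-average of a monomial is a multiple of the injective homomorphism number of a labeled multigraph with one arc per factor. By M\"obius inversion, this is a linear combination of numbers $\hom^\circ_{\vec x}$ of multigraphs with the same number of arcs. The same argument with $k=0$ applies to the generating invariants. This proves Theorem~\ref{thm:exact}.

\section{Comparison with Other Proofs}

\paragraph{Compare with Maehara and NT \normalfont\cite{MN}.}
The use of the Stone--Weierstrass theorem on the space of labeled graphs is theirs. We divide by $\rho$ so that gluing does not count the weights of the labels twice. Their separation step cites a qualitative theorem. We replace it by Theorem~\ref{thm:cost} and Lemma~\ref{lem:copy}, keeping their domain, vertex weights and shift.

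\paragraph{Compare with Lov\'asz \normalfont\cite{LovBook}.}
Simulating equality and parallel edges by combinations of simple graphs goes back to the contractors and connectors of Lov\'asz and Szegedy~\cite{LS}. Those gadgets act on one pair of vertices at a time. Our determinants act on the whole grid at once. The argument of Lov\'asz has the advantage of allowing arbitrary positive vertex weights. Ours uses the fact that the weight of a type is determined by its diagonal entry and its size.

\paragraph{Compare with isomorphism algorithms.}
Step~1 adapts Zemlyachenko's valence reduction~\cite{ZKT}, modified so that each anchor inspects only $\ell$ values. Lemma~\ref{lem:sort} follows the recursion of Luks~\cite{Luks} along block systems, and the restriction on prime orders in Step~4 is classical in that setting. We use these ideas to bound exponents instead of running time. Through Theorem~\ref{thm:maroti}, the proof depends on the classification of finite simple groups.

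\paragraph{Compare with invariant theory.}
Hordan et al.~\cite{HDPD} also separate orbits by polynomials supported on one of them, but they control the total degree. For simple patterns, what matters is how the degree is spread over the entries. The identity in Lemma~\ref{lem:ideal} is a variant of Benson's identity from the proof of Noether's bound; see~\cite{DK}. That identity uses one factor for each group element, whereas one factor here covers a whole coset.

\section{Concluding Remarks}

The argument also applies to step graphons. Omit the vertex weights and the shift in Section~\ref{sec:main}. Then $\alpha_u=m_u$, and the proof goes through with $a_u-c$ in place of $a_u-c\,y_{uu}$. The homomorphism densities of a graphon with $n$ equal steps are the normalized numbers $\hom^\circ$ of its matrix, so we obtain the following.

\begin{theorem}
Two graphons with $n$ steps of equal length agree up to a permutation of the steps if they have the same densities of all simple patterns with $O(n^{5/4}\log n)$ vertices. \qed
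\end{theorem}

We have not determined the optimal exponents. The number of vertices needed in Theorem~\ref{thm:main} lies between $\Omega(n)$ and $O(n^{5/4}\log n)$, and the degree needed in Theorem~\ref{thm:exact} lies between $\Omega(n^2)$ and $2n^3$.

\end{document}
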